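\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Transportation of Measure Regression in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transportation of measure regression, a response distribution on $\R^d$ arises from a covariate distribution through an unknown optimal map followed by a random one. For $d=1$, Fr\'echet least squares is a convex problem. We show that it is NP-hard for $d\ge2$, and that the difference-of-convex algorithm proposed for it can converge to the wrong map even without noise. We then prove that the model is nevertheless tractable. If the maps have condition number at most $\chi$, alternating a linear program over randomised maps with an optimal transport rounding converges geometrically, from any starting point, to statistical precision. On data with $m$ atoms, in any dimension, the running time is $m^{O(\chi^2)}$ times a polynomial in the input length, and the rate is parametric when the covariates overlap. In fixed dimension, a variant whose exponent is free of $\chi$ attains the minimax rate over H\"older classes and arbitrary designs. In growing dimension, statistical query algorithms need an exponent of order at least $\chi/\log\chi$. For Gaussian distributions, a semidefinite version converges with high probability to the exact least squares estimator.

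\medskip\noindent
\textit{AMS subject classifications:} Primary 62R20; secondary 68Q25, 49Q22.\\
\textit{Keywords:} distributional regression, convex relaxation, computational complexity, Wasserstein space.
\end{abstract}

\section{Introduction}

When each observational unit is itself a population, the natural datum is a probability distribution, and regression must relate one distribution to another. One can linearise the Wasserstein space and use functional regression \cite{CLM}, or one can let a map of the underlying domain carry the covariate to the response. Ghodrati and Panaretos \cite{GP22,GP23} developed the second approach on the real line, where Fr\'echet least squares reduces to isotonic regression. In \cite{GP} they extended the model to $\R^d$, proved identifiability, and studied a global minimiser of the least squares criterion. They noted that the criterion is no longer convex, and proposed a difference-of-convex algorithm (DCA) to minimise it. Their statistical theory thus concerns an estimator that the algorithm need not find. Other multivariate methods obtain a workable criterion by changing the model or the metric \cite{OI,KZ,PG}. To our knowledge, no polynomial-time estimator with a statistical guarantee has been given for the transport model itself, even for $d=2$.

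In this paper, we give such an estimator. We first show that the obstacle is real: least squares is NP-hard in the plane, and the DCA has spurious attractors under the model. We then minimise the criterion over \emph{randomised} maps, which is a convex problem. The minimiser may be far from the regression map, but it sends the pooled covariate measure to nearly the right place. One optimal transport problem between the pooled measure and its image therefore yields a good deterministic map. With a weak proximal term, these two operations form a global contraction, up to the statistical error. Neither small noise nor a warm start is required. The iteration can be run in time polynomial in the dimension, with an exponent quadratic in the condition number of the maps, and we prove a nearly linear lower bound on this exponent for statistical query algorithms.

The closest computational results concern Wasserstein barycenters, which correspond to a constant covariate. That problem is convex. It is solvable in polynomial time in fixed dimension, and NP-hard in general \cite{AB21,AB22}. Wang and Xie \cite{WX} approximate its optimal value within any fixed factor by using averages of a few input atoms as candidate locations, an instance of Maurey's sampling argument \cite{Pisier}. We use the same argument, with control variates in the manner of \cite{JZ}, so that the number of sampled atoms does not grow with the precision. We also draw on the duality argument behind the variance inequality of Chewi et al.\ \cite{CMRS}, and on the stability bounds of \cite{MBNW,BM}. Randomised maps are estimated from a single pair of measures in \cite{NG}.

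When the distributions are Gaussian, each step is a semidefinite program of polynomial size, whatever the condition number. In that case the iteration finds the global minimiser studied in \cite{GP}, once the number of pairs is a large enough multiple of the dimension. All proofs are in Section \ref{sec:proofs}.

\section{Background on Duality and Some Notation}

Write $\dW$ for the 2-Wasserstein distance and $T\#\mu$ for the image of $\mu$ under $T$. For $0<\alpha\le L$, let $\Phi_{\alpha,L}$ be the set of $\alpha$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. If $\varphi\in\Phi_{\alpha,L}$, its conjugate $\varphi^*$ lies in $\Phi_{1/L,1/\alpha}$, and $\nabla\varphi^*$ inverts $\nabla\varphi$. The Fenchel gap $D_\varphi(z,y)=\varphi(z)+\varphi^*(y)-\langle z,y\rangle$ satisfies
\begin{equation}\label{gap}
\frac{|y-\nabla\varphi(z)|^2}{L}\le 2D_\varphi(z,y)\le\frac{|y-\nabla\varphi(z)|^2}{\alpha},
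\qquad 2D_\varphi(z,y)\ge\alpha|z-\nabla\varphi^*(y)|^2 .
\end{equation}
Let $R_\varphi^2(\mu,\nu)$ be the minimum of $\int2D_\varphi\diff\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. The costs $2D_\varphi(z,y)$ and $|z-y|^2$ differ by a function of $z$ plus a function of $y$. They therefore have the same optimal couplings, and
\begin{equation}\label{dual}
\dW^2(\mu,\nu)=R^2_\varphi(\mu,\nu)+\int(|z|^2-2\varphi)\diff\mu+\int(|y|^2-2\varphi^*)\diff\nu .
\end{equation}
Part (i) of the next lemma is the stability bound of \cite[Theorem 6]{MBNW} and \cite{BM}. Part (ii) underlies \cite[Theorem 6]{CMRS}.

\begin{lemma}\label{basic}
Let $\varphi\in\Phi_{\alpha,L}$, and let all measures have finite second moments.
\begin{enumerate}
\item[(i)] Every optimal coupling $\gamma$ of $\mu$ and $\nu$ satisfies
$$\int|y-\nabla\varphi(z)|^2\diff\gamma\le LR^2_\varphi(\mu,\nu)\le\frac L\alpha\,\dW^2(\nabla\varphi\#\mu,\nu).$$
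\item[(ii)] $R_\varphi(\mu,\nabla\varphi\#\mu')\ge\sqrt\alpha\,\dW(\mu,\mu')$.
\item[(iii)] $|R_\varphi(\mu,\nu)-R_\varphi(\mu,\nu')|\le\dW(\nu,\nu')/\sqrt\alpha$.
\end{enumerate}
\end{lemma}

\paragraph{Notation.} We take $\Omega=[-1,1]^d$ and write $|\cdot|$ for the Euclidean norm. The mass of an atom is $\mu(x)$, and $\Omega^\X$ is the set of maps from $\X$ to $\Omega$. The constants $c,C>0$ may change between occurrences, and are absolute unless stated otherwise. Running times count bit operations on rational inputs.

\section{The Model and the Hardness of Least Squares}

The model of \cite{GP} and its least squares criterion are
\begin{equation}\label{model}
\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\quad i=1,\dots,N,
\qquad M_N(T)=\frac1{2N}\sum_{i=1}^N\dW^2(T\#\mu_i,\nu_i).
\end{equation}

\begin{assumption}\label{A1}
The maps $T_0=\nabla\varphi_0$ and $T_{\epsilon_i}=\nabla\varphi_i$ send $\Omega$ into itself. We have $\varphi_0\in\Phi_{\alpha_0,L_0}$ and $\varphi_i\in\Phi_{\alpha,L}$ for $i\ge1$, where $\alpha_0,\alpha\le1\le L_0,L$. Both $L_0/\alpha_0$ and $L/\alpha$ are at most a known integer $\chi$.
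\end{assumption}

\begin{assumption}\label{A2}
The $\mu_i$ are i.i.d.\ random probability measures on $\Omega$, with mean $Q$. The $T_{\epsilon_i}$ are i.i.d., independent of the $\mu_i$, and satisfy $\E T_{\epsilon_i}=\id$ on $\Omega$.
\end{assumption}

These are the assumptions of \cite{GP}, except that the strong convexity is uniform and the covariates may have atoms. Our first result shows that, without using the model, one cannot expect to minimise $M_N$.

\begin{theorem}[Hardness]\label{hard}
Fix $d\ge2$. Let $\mathcal T$ be a class of maps that contains $\id+\nabla u$ for all smooth $u$, compactly supported in the interior of $\Omega$, with sufficiently small $C^r$ norm for some fixed $r$. Then, for some $C=C(r)$, it is NP-hard to compute $\inf_{\mathcal T}M_N$ within $N^{-C}$, even if every measure has at most two atoms.
\end{theorem}

The theorem applies to the H\"older classes of \cite{GP} whenever the identity satisfies their constraints strictly.

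\section{Computation}\label{sec:comp}

This section is deterministic. The data are finitely supported measures $\mu_i,\nu_i$ on $\Omega$, with $m$ atoms in total. Let $Q_N=N^{-1}\sum_i\mu_i$, let $\X$ be its support, and let $\norm{\cdot}_N$ be the norm of $L^2(Q_N)$.

Let $\F\subset\Omega^\X$ be finite. A \emph{randomised map} is a random element $F$ of $\F$. We write $F\#\mu$ for the law of $F(X)$, where $X\sim\mu$ is independent of $F$, and $\norm{F-T}_N^2$ includes the expectation over $F$. Then $M_N(F)$ is convex in the law of $F$. Set
$$\lambda=\frac1{48\chi^2}.$$
Given a map $T$, define $T^+=\mathsf S(T,\F)$ in two stages, breaking ties arbitrarily.
\begin{description}
\item[Lift.] Find a randomised map $F^+$ that minimises $M_N(F)+\frac\lambda2\norm{F-T}_N^2$.
\item[Round.] Find an optimal coupling $\pi$ of $Q_N$ and $F^+\#Q_N$, and set $T^+(x)=\int z\,\pi(\mathrm dz\,|\,x)$.
\end{description}
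Suppose that $\F=\prod_A\F_A$ is a product over the cells $A$ of a partition of $\X$. The lifted objective then depends only on the laws of the restrictions $F|_A$. The lift is a linear program in these laws and $N$ couplings, of size polynomial in $m$ and $\sum_A|\F_A|$. Since $\pi$ is supported on the subdifferential of a convex function, so is the graph of $T^+$. Thus $T^+$ is an optimal map on $\X$.

Two quantities govern the error. Take any maps satisfying Assumption \ref{A1}, and put $Y_i=T_{\epsilon_i}\circ T_0$. The \emph{misfit}
$$\Delta^2=\frac1N\sum_i\dW^2(Y_i\#\mu_i,\nu_i)$$
vanishes under \eqref{model}, and will absorb sampling and discretisation errors. With $h_i=\varphi_i-|\cdot|^2/2$, define
$$Z(f)=\frac1N\sum_i\int(h_i\circ f-h_i\circ T_0)\diff\mu_i,\qquad
Z'(f)=\frac1N\sum_i\int\langle Y_i-T_0,f-T_0\rangle\diff\mu_i .$$
Under Assumption \ref{A2}, both are averages of independent centred terms. The \emph{noise level} $\xi(\F)$ is the least $\xi\ge0$ such that
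\begin{equation}\label{noise}
\max\{Z(f),|Z'(f)|\}\le\frac\lambda4\norm{f-T_0}_N^2+\xi^2\qquad\text{for all }f\in\F .
\end{equation}

\begin{theorem}[Global Contraction]\label{contract}
Let Assumption \ref{A1} hold, and let $a=\min_{f\in\F}\norm{f-T_0}_N$. For every map $T$,
$$\norm{\mathsf S(T,\F)-T_0}_N\le\frac14\norm{T-T_0}_N+\sqrt{\frac\chi\alpha}\Big(2a+3\xi(\F)+\frac{3\Delta}{\sqrt\alpha}\Big).$$
\end{theorem}

In fixed dimension one can take for $\F$ all maps into a fine grid. In high dimension a grid is too large. However, $a$ only needs to be a small multiple of the current error, and a class with this property can be built from the data at each step.

\begin{algorithm}[H]
\caption{Lift and round, with accuracy $\delta\in(0,1)$}\label{alg}
\begin{algorithmic}[1]
\State Set $T=0$, $k=400\chi^2$, and $w_i(x)=\mu_i(x)/\sum_j\mu_j(x)$ for $x\in\X$.
\For{$t=1,\dots,\lceil\log_2(2\sqrt d/\delta)\rceil$}
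\State Truncate the coordinates of each $T(x)$ to $\lceil\log_2(4\sqrt d/\delta)\rceil$ binary places.
\State For each $i$, find a coupling $\gamma_i$ of $\mu_i$ and $\nu_i$ that minimises $\int|T(x)-y|^2\diff\gamma_i$.
\State Set $u_i(x)=\int y\,\gamma_i(\mathrm dy\,|\,x)$ whenever $w_i(x)>0$.
\State Let $\F_x$ consist of the projections onto $\Omega$ of all points
$$\sum_iw_i(x)u_i(x)+\frac1k\sum_{l=1}^k\big(y_l-u_{i_l}(x)\big),\qquad w_{i_l}(x)>0,\quad y_l\in\mathrm{supp}\,\nu_{i_l}.$$
\State Replace $T$ by $\mathsf S(T,\prod_x\F_x)$.
\EndFor
\State Return $\hat T=T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial Time in Every Dimension]\label{main}
Algorithm \ref{alg} is deterministic, and runs in time $m^{O(\chi^2)}$ times a fixed polynomial in the input length and $\log(1/\delta)$. Under Assumption \ref{A1},
$$\norm{\hat T-T_0}_N\le\delta+18\chi^{3/2}\big(\xi(\Omega^\X)+\Delta\big).$$
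\end{theorem}

\begin{remark}
The DCA of \cite{GP} freezes the couplings $\gamma_i$ and projects $\sum_iw_iu_i$ onto its class of maps. Algorithm \ref{alg} allows $k$ corrections to that average at each point, and selects them jointly with new couplings. It approximates $T_0$ and not the minimiser of $M_N$, so there is no conflict with Theorem \ref{hard}. The value of $k$ makes Theorem \ref{main} a statement about complexity. We do not suggest enumerating $\F_x$ in practice.
\end{remark}

\section{Statistical Analysis}

We return to model \eqref{model} with general measures. The algorithm receives finitely supported versions $\hat\mu_i,\hat\nu_i$, and the notation of Section \ref{sec:comp} now refers to these. Fix a measurable $q:\Omega\to\Omega$ with finite range, such as rounding to a grid.

\begin{assumption}\label{A3}
The pairs $(\mu_i,\hat\mu_i)$ are i.i.d.\ and independent of the noise maps, and $\E\hat\mu_i=q\#Q$.
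\end{assumption}

For example, $\hat\mu_i$ can be $q\#\mu_i$, or the image under $q$ of the empirical measure of $n$ draws from $\mu_i$. The observation error and the overlap constant are
$$\tau^2=\norm{q-\id}^2_{L^2(Q)}+\frac1N\sum_i\E\big[\dW^2(\hat\mu_i,\mu_i)+\dW^2(\hat\nu_i,\nu_i)\big],\qquad
\kappa=\sum_x\frac{\E\,\hat\mu_1(x)^2}{\E\,\hat\mu_1(x)},$$
the last sum running over the atoms of $q\#Q$. We bound the squared $L^2(Q)$ error, which dominates the Fr\'echet mean squared error used in \cite{GP}.

\begin{theorem}[Parametric Rate]\label{param}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Run Algorithm \ref{alg} with $\delta=1/(2N)$, and set $\hat T=0$ off $\X$. Then
$$\E\norm{\hat T\circ q-T_0}_{L^2(Q)}^2\le C\chi^7\Big(\frac{d^2\kappa}N+\tau^2\Big).$$
\end{theorem}

\begin{remark}
Let $\kappa_0=\E\int(\mathrm d\mu_1/\mathrm dQ)^2\diff Q$. It is finite if the covariates have uniformly bounded densities. If $q$ takes $J$ values and $n$ points are drawn from each measure, then $\kappa\le\kappa_0+J/n$. In fixed dimension, values of $J$ and $n\ge J$ polynomial in $N$ give $\tau^2\le1/N$. The rate is then $N^{-1/2}$ whenever $\kappa_0<\infty$. This is faster than the rates of \cite{GP}, and needs no further smoothness. In growing dimension, making $\tau$ small may require many atoms. This is a cost of observing the measures, and it is absent for histograms on a common finite set.
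\end{remark}

Without overlap, smoothness determines the rate.

\begin{theorem}[Arbitrary Designs]\label{holder}
Fix $d$, $s\ge1$ and $H$. Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let $T_0$ have $s$-H\"older norm at most $H$ on $\Omega$. There is an estimator $\tilde T$, computed by $O(\log N)$ applications of $\mathsf S$, such that
$$\E\norm{\tilde T\circ q-T_0}_{L^2(Q)}^2\le C(d,s,H,\chi)\big(N^{-2s/(2s+d)}+\tau^2\big).$$
Its running time is polynomial, with an exponent that depends only on $d$ and $s$.
\end{theorem}

\begin{remark}
With Dirac covariates, and noise maps that are translations away from $\partial\Omega$, the model is ordinary nonparametric regression. The usual lower bound \cite[Chapter 2]{Tsy}, with gradients of bumps added to the identity, shows that the exponent $2s/(2s+d)$ cannot be improved uniformly over designs. The rate in \cite{GP} is stated for a fixed law of absolutely continuous covariates, in terms of the smoothness $s+1$ of the potential, and is not directly comparable.
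\end{remark}

In high dimension, the dependence of the exponent on $\chi$ is unavoidable for a broad class of methods. A \emph{statistical query algorithm} of tolerance $t$ \cite{Kearns} adaptively submits functions $\Psi(\mu,\nu)$ with values in $[-1,1]$, and receives arbitrary numbers within $t$ of their expectations. Such an answer has the accuracy of an average over $t^{-2}$ pairs.

\begin{theorem}[Lower Bound on the Exponent]\label{sq}
For every $\chi\ge C$ and every sufficiently large power of two $n$, there are $d\le C\chi\log n$ and a finite family of models satisfying Assumptions \ref{A1} and \ref{A2} with the following properties. The models share one non-random covariate $\mu$, and all measures are uniform on $n$ points. Any randomised statistical query algorithm of tolerance $n^{-c/\log\chi}$ that achieves $\norm{\hat T-T_0}_{L^2(\mu)}\le c/\sqrt\chi$ with probability $1/2$ in each model needs at least $n^{c\chi/\log\chi}$ queries.
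\end{theorem}

For this family $\kappa=1$, so Algorithm \ref{alg} reaches the stated accuracy from only $\chi^{O(1)}\log^2n$ pairs. The difficulty is therefore not a lack of information. Theorem \ref{sq} does not cover all algorithms, and we leave open the gap between $\chi/\log\chi$ and $\chi^2$.

\section{Gaussian Case}

Now take $\Omega=\R^d$, $\mu_i=N(0,A_i)$ and $\nu_i=N(0,B_i)$. The maps $T_0$ and $T_{\epsilon_i}=E_i$ are positive definite matrices, and \eqref{model} reads $B_i=E_iT_0A_iT_0E_i$. Put $\bar A=N^{-1}\sum_iA_i$, so that $\norm{T}_N^2=\tr(T\bar AT^\top)$. The DCA writes $M_N=g-h$ with $g(T)=\norm{T}_N^2/2$, and repeatedly minimises $g$ minus the linearisation of $h$. Section 6 of \cite{GP} asserts that it converges to a global minimiser. This can fail.

\begin{theorem}[A Spurious Attractor]\label{dca}
Let $d=2$ and $E_i=I$. Let $A_i=x_ix_i^\top+\eta I$, where $x_i$ is $(1,1)^\top$ or $(0,1)^\top$ with equal probabilities, and let
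$$T_0=\begin{pmatrix}26&5\\5&1\end{pmatrix},\qquad T_*=\begin{pmatrix}32&-1\\-1&3\end{pmatrix}.$$
There is a ball about $T_*$ such that, for all small $\eta>0$ and with probability tending to one, the DCA started in the ball converges to a strict local minimiser at which $M_N>10$. In contrast, $M_N(T_0)=0$.
\end{theorem}

To adapt $\mathsf S$, let $\F$ be the space of symmetric matrices. Replace $Q_N$ by $N(0,\bar A)$, and redefine $F\#N(0,A)=N(0,\E[FAF])$. The lifted objective depends only on the first two moments of $F$, and these are constrained only by positive semidefiniteness of the moment matrix. Moreover (see \cite{BJL}),
\begin{equation}\label{bures}
\dW^2\big(N(0,A),N(0,B)\big)=\min\Big\{\tr(A+B-2X):\begin{pmatrix}A&X\\X^\top&B\end{pmatrix}\succeq0\Big\}.
\end{equation}
The lift is thus a semidefinite program of size polynomial in $N$ and $d$. The rounding is the closed-form optimal map from $N(0,\bar A)$ to $N(0,\E[F^+\bar AF^+])$.

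\begin{theorem}[Exact Least Squares]\label{gauss}
Let Assumptions \ref{A1} and \ref{A2} hold, with $b^{-1}I\preceq A_i\preceq bI$. Define $\mathsf S$ with $4\chi$ in place of $\chi$. With probability at least $1-Cb^6\chi^{16}d/N$, the criterion $M_N$ has a unique minimiser $\hat T_N$ among positive semidefinite matrices, and for every symmetric $T$,
$$\norm{\mathsf S(T,\F)-\hat T_N}_N\le\tfrac14\norm{T-\hat T_N}_N .$$
\end{theorem}

This covers the example of Theorem \ref{dca}. The proof of Theorem \ref{contract} also shows that solving the lift with additive error $\delta^2$ adds only $O(\chi\delta)$ to the right-hand side.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{basic}]
For the first inequality in (i), integrate the first bound in \eqref{gap} against $\gamma$. For the second, integrate the second bound against a coupling under which $(\nabla\varphi(z),y)$ is optimally coupled. Part (ii) follows from the third bound. That bound also gives $|\nabla_yD_\varphi|\le(2D_\varphi/\alpha)^{1/2}$, so $(2D_\varphi)^{1/2}$ is $\alpha^{-1/2}$-Lipschitz in $y$. Gluing couplings and applying Minkowski's inequality gives (iii).
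\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
It is NP-hard to find the largest number $\beta(G)$ of vertices in an induced bipartite subgraph of a cubic graph $G$ \cite{CNR}. Let $G$ have vertices $1,\dots,n$, with $n$ large. Put $x_j=je_1/(3n)$ and $t=n^{-r-1}$. Create the pair $(\delta_{x_j},\delta_{5x_j/2})$ for each vertex, and the pair
$$\big(\tfrac12(\delta_{x_j}+\delta_{x_l}),\ \tfrac12(\delta_{te_2}+\delta_{-te_2})\big)$$
for each edge $jl$. Write $T_j=T(x_j)$ and $v_j=\langle T_j,e_2\rangle$. The squared distance for an edge is $(|T_j|^2+|T_l|^2)/2+t^2-t|v_j-v_l|$. Since $G$ is cubic,
$$2NM_N(T)=c_G+\frac52\sum_j|T_j-x_j|^2-t\sum_{\text{edges }jl}|v_j-v_l|,\qquad c_G=\frac{15}4\sum_j|x_j|^2+\frac32nt^2 .$$
The sum over edges is the maximum of $\sum_jo_jv_j$ over orientations of $G$, where $o_j$ is the out-degree minus the in-degree. For a fixed orientation, the unconstrained minimum is attained at $T_j=x_j+to_je_2/5$, and equals $c_G-t^2\sum_jo_j^2/10$.

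We have $o_j^2=9$ at sources and sinks, and $o_j^2=1$ elsewhere. The sources and the sinks are disjoint independent sets. Conversely, any two disjoint independent sets can be made sources and sinks. The unconstrained minimum of $2NM_N$ is therefore $c_G-t^2(n+8\beta(G))/10$.

Let $\vartheta$ be smooth and supported in the unit ball, with $\vartheta(0)=1$. The minimum is attained by $\id+\nabla u$, where
$$u(x)=\frac t5\langle x,e_2\rangle\sum_jo_j\,\vartheta\big(10n(x-x_j)\big).$$
As $\norm u_{C^r}=O(tn^r)=O(1/n)$, this map is in $\mathcal T$. Hence an approximation of $\inf_{\mathcal T}M_N$ within $t^2/(10N)$ determines $\beta(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{contract}]
Write $\xi=\xi(\F)$ and $r=\norm{T-T_0}_N$. Extend $Z$ to randomised maps by averaging over $F$, and put
$$R(F)^2=\frac1N\sum_iR^2_{\varphi_i}(F\#\mu_i,\nu_i),\qquad V(f)^2=\frac2N\sum_i\int D_{\varphi_i}(f,Y_i)\diff\mu_i .$$
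By \eqref{dual}, up to a constant that does not depend on $F$,
\begin{equation}\label{decomp}
M_N(F)=\tfrac12R(F)^2-Z(F).
\end{equation}
Since $D_{\varphi_i}(f,Y_i)=\varphi_i\circ f-\varphi_i\circ T_0-\langle Y_i,f-T_0\rangle$, we also have
\begin{equation}\label{V}
V(f)^2=\norm{f-T_0}_N^2+2Z(f)-2Z'(f),\qquad R(f)\le V(f)+\Delta/\sqrt\alpha .
\end{equation}
The inequality uses the couplings $(f,Y_i)\#\mu_i$ and Lemma \ref{basic}(iii).

Take $f\in\F$ with $\norm{f-T_0}_N=a$. By \eqref{V} and \eqref{noise},
$$\tfrac12R(f)^2-Z(f)\le a^2+Z(f)-2Z'(f)+\frac{\Delta^2}\alpha\le\Big(1+\frac{3\lambda}4\Big)a^2+3\xi^2+\frac{\Delta^2}\alpha .$$
The proximal term at $f$ is at most $\lambda a^2+\lambda r^2$. Averaging \eqref{noise} gives
$$Z(F^+)\le\frac\lambda4\norm{F^+-T_0}_N^2+\xi^2\le\frac\lambda2\norm{F^+-T}_N^2+\frac\lambda2r^2+\xi^2 .$$
Now compare the lifted objective at $F^+$ and at $f$. The term $\frac\lambda2\norm{F^+-T}_N^2$ cancels, and we obtain
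\begin{equation}\label{Rplus}
R(F^+)^2\le3\lambda r^2+4a^2+8\xi^2+2\Delta^2/\alpha .
\end{equation}

For the rounding, apply Jensen's inequality and Lemma \ref{basic}(i) with $\varphi_0$. Then use joint convexity of $\dW^2$ under mixtures, and finally Lemma \ref{basic}(ii) and (iii) with the $\varphi_i$:
\begin{align*}
\norm{T^+-T_0}_N&\le\sqrt\chi\,\dW(F^+\#Q_N,T_0\#Q_N)\\
&\le\sqrt\chi\Big(\frac1N\sum_i\dW^2(F^+\#\mu_i,T_0\#\mu_i)\Big)^{1/2}
\le\sqrt{\frac\chi\alpha}\Big(R(F^+)+\frac\Delta{\sqrt\alpha}\Big).
\end{align*}
Insert \eqref{Rplus}. Since $1/\alpha\le\chi$, the coefficient of $r$ is at most $\chi\sqrt{3\lambda}=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each $\F_x$ has at most $m^k$ elements. The truncation keeps the bit length of $T$ bounded across iterations, and projection onto $\Omega$ clips coordinates. The running time follows from polynomial-time linear programming.

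Let $\xi=\xi(\Omega^\X)$, which bounds the noise level of every class used. Put $G=\sqrt{\chi/\alpha}$, so that $G\sqrt L\le\chi$. Consider one iteration, with $r=\norm{T-T_0}_N$ after truncation. We claim that $\prod_x\F_x$ satisfies
\begin{equation}\label{cand}
a\le\frac r{8G}+3\xi+2\Delta .
\end{equation}
For a family of maps $v=(v_i)$, write $\norm v_*^2=N^{-1}\sum_i\int|v_i|^2\diff\mu_i=\int\sum_iw_i|v_i|^2\diff Q_N$.

The image of $\gamma_i$ under $(x,y)\mapsto(T(x),y)$ is an optimal coupling of $T\#\mu_i$ and $\nu_i$. Lemma \ref{basic}(i) and Jensen's inequality give $\norm{(u_i-\nabla\varphi_i\circ T)_i}_*\le\sqrt L\,R(T)$. By \eqref{gap}, $\norm{(Y_i-\nabla\varphi_i\circ T)_i}_*\le\sqrt L\,V(T)$. Let $y_i(x)$ be an atom of $\nu_i$ nearest to $Y_i(x)$, so that $\norm{y-Y}_*\le\Delta$. As $T\in\Omega^\X$, \eqref{V} and \eqref{noise} give $V(T)^2\le(1+\lambda)r^2+4\xi^2$. Consequently
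$$\norm{y-u}_*\le2\sqrt L\,V(T)+2\sqrt\chi\,\Delta\le\sqrt L\,(\tfrac52r+4\xi)+2\sqrt\chi\,\Delta .$$

Fix $x$, draw $i_1,\dots,i_k$ independently with probabilities $w_i(x)$, and use the atoms $y_{i_l}(x)$ in the definition of $\F_x$. Before projection, the resulting point has mean $\bar y(x)=\sum_iw_i(x)y_i(x)$. Its total variance is at most $k^{-1}\sum_iw_i(x)|y_i(x)-u_i(x)|^2$. Choosing the best outcome at each $x$ yields a map within $\norm{y-u}_*/(20\chi)$ of $\bar y$.

Next let $\bar Y=\sum_iw_iY_i\in\Omega^\X$. Then $\norm{\bar y-\bar Y}_N\le\Delta$. Also $Z'(\bar Y)=\norm{\bar Y-T_0}_N^2$, so \eqref{noise} gives $\norm{\bar Y-T_0}_N\le2\xi$. Projection onto $\Omega$ does not increase the distance to $T_0$. Adding the three bounds proves \eqref{cand}.

Theorem \ref{contract} now gives
$$\norm{T^+-T_0}_N\le\frac r2+G\Big(9\xi+\frac{7\Delta}{\sqrt\alpha}\Big)\le\frac r2+9\chi^{3/2}(\xi+\Delta).$$
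The initial error is at most $\sqrt d$, and each truncation adds at most $\delta/4$. Summing the geometric series completes the proof.
\end{proof}

The two statistical theorems rest on the following bound for the noise level.

\begin{lemma}\label{noiselemma}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and condition on the $\hat\mu_i$. Let $\F\subset\Omega^\X$, and let $\X$ be partitioned into cells $A$. Suppose that on each cell the restrictions of the maps in $\F$ lie in a vector space of dimension $p\ge1$. Then
$$\E\,\xi(\F)^2\le\frac{Cdp}{\lambda N}\sum_A\omega_A .$$
Here one may always take $\omega_A=1$. If $A=\{x\}$, one may take $\omega_A=\sum_i\hat\mu_i(x)^2/\sum_i\hat\mu_i(x)$.
\end{lemma}

\begin{proof}
Let $Z_A$ and $\norm\cdot_A^2$ be the contributions of $A$ to $Z$ and $\norm\cdot_N^2$. For $f,g\in\Omega^\X$, the terms of $Z_A(f)-Z_A(g)$ are independent. They are centred because $\E\nabla h_i=0$ on the convex set $\Omega$. As $|\nabla h_i|\le2\sqrt d$ there, the $i$th term is bounded by $2\sqrt dN^{-1}\int_A|f-g|\diff\hat\mu_i$. The squares of these bounds sum to at most $v\norm{f-g}_A^2$, where $v=4d\omega_A/N$. This follows from Cauchy--Schwarz in general, and is an identity for the stated choice at singletons.

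By Hoeffding's inequality, $Z_A$ is a sub-Gaussian process on $\F\cup\{T_0\}$, whose restrictions span at most $p+1$ dimensions. Let $S(r)$ be the supremum of $|Z_A(f)|$ over $\norm{f-T_0}_A\le r$. The entropy bound \cite[Corollary 2.2.5]{vdVW} gives $\E S(r)^4\le Cr^4(pv)^2$. With $r_j=2^j\sqrt{pv}/\lambda$,
$$\sup_f\Big(|Z_A(f)|-\frac\lambda4\norm{f-T_0}_A^2\Big)_+\le S(r_0)+\sum_{j\ge0}\Big(S(r_{j+1})-\frac\lambda4r_j^2\Big)_+ .$$
Since $(u-t)_+\le u^4/t^3$, the expectation is at most $Cpv/\lambda$. The same argument applies to $Z'$. Sum over the cells and the two processes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{param}]
Write $\bar Q=q\#Q$, and let $\kappa_x$ be the summand in $\kappa$. By Chebyshev's inequality, the event $\mathcal B_x=\{Q_N(x)<\bar Q(x)/2\}$ has probability at most $4\kappa_x/(N\bar Q(x))$. On $\mathcal B_x$ we have $\omega_{\{x\}}\le N\bar Q(x)/2$, with $\omega_{\{x\}}=0$ if $x\notin\X$. Off $\mathcal B_x$, the denominator of $\omega_{\{x\}}$ is at least $N\bar Q(x)/2$. Hence $\E\omega_{\{x\}}\le4\kappa_x$. Lemma \ref{noiselemma} with $p=d$ gives $\E\xi(\Omega^\X)^2\le C\chi^2d^2\kappa/N$.

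Each $Y_i$ is $\chi^2$-Lipschitz and pushes $\mu_i$ to $\nu_i$, so $\E\Delta^2\le2\chi^4\tau^2$. Theorem \ref{main} now bounds $\E\norm{\hat T-T_0}_N^2$ by the required quantity. Next,
$$\norm{\hat T-T_0}^2_{L^2(\bar Q)}\le2\norm{\hat T-T_0}_N^2+4d\sum_x\bar Q(x)\one_{\mathcal B_x},$$
and the last term has mean at most $16d\kappa/N$. Finally, $\norm{T_0\circ q-T_0}_{L^2(Q)}\le\chi\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}]
Constants here depend on $d,s,H,\chi$. Split $\Omega$ into $J^d$ equal cubes, where $J=\lceil N^{1/(2s+d)}\rceil$. Let $\F$ consist of the maps that send $\X$ into $\Omega$ and, on each cube, are polynomials of degree less than $s$ whose coefficients about the centre lie in $[-H,H]\cap N^{-1}\mathbb Z$. This is a product class. Its factors have at most $(2HN+1)^p$ elements, where $p$ depends only on $d$ and $s$.

Take the piecewise Taylor polynomial of $T_0$, multiply it by $(1-CJ^{-s})_+$, and round its coefficients towards zero. For $C$ large, this gives a non-random $f^\circ\in\F$ with $\sup_\Omega|f^\circ-T_0|\le C'J^{-s}$.

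Starting from zero, apply $\mathsf S(\cdot,\F)$ a total of $\lceil\log_2N\rceil$ times, truncating to $\lceil\log_2N\rceil$ binary places between steps. Let $\tilde T\in\F$ be nearest to the last iterate in $\norm\cdot_N$. It can be found cube by cube. Theorem \ref{contract}, Lemma \ref{noiselemma} and the bound on $\E\Delta^2$ above give
$$\E\norm{\tilde T-f^\circ}_N^2\le C\big(J^{-2s}+J^d/N+\tau^2\big).$$

It remains to change the norm. On a cube $A$, each coordinate of $\tilde T-f^\circ$ equals $\theta^\top\phi$, where $\phi$ is the vector of monomials and $|\theta|,|\phi|\le C$. Let $S_i=\int_A\phi\phi^\top\diff\hat\mu_i$, with expectation $\Sigma$ and sample mean $\hat\Sigma$. Almost surely the range of $S_i$ lies in that of $\Sigma$. Using the pseudo-inverse and the Frobenius norm, put $W=\norm{\Sigma^{-1/2}(\hat\Sigma-\Sigma)}_F$. Then $\theta^\top(\Sigma-\hat\Sigma)\theta\le|\Sigma^{1/2}\theta|\,|\theta|\,W$, whence
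$$\theta^\top\Sigma\theta\le2\theta^\top\hat\Sigma\theta+|\theta|^2W^2 .$$
Since $S_1^2\preceq CS_1$, we have $\E W^2\le N^{-1}\E\,\tr(\Sigma^{-1}S_1^2)\le C/N$. Passing to $L^2(q\#Q)$ thus costs a factor of two and a further $CJ^d/N$. The bounds on $f^\circ-T_0$ and $T_0\circ q-T_0$ finish the proof.
\end{proof}

For Theorem \ref{sq}, we embed in the model a problem of alignment under a finite group (compare \cite{BCSZ}). The main step is to realise noise much larger than the spacing of the atoms by optimal maps whose mean is exactly the identity.

\begin{lemma}\label{embed}
Let $\sigma=1/256$. There is an absolute $C_*$ for which the following holds. Let $\Lambda\ge6$, and let $z_1,\dots,z_n\in\R^d$ have norms at most $6$ and mutual distances at least $4$. Let $\zeta_1,\dots,\zeta_n$ be centred random vectors on a finite probability space, with $|\zeta_j|\le\Lambda$ and $\E\zeta_j\zeta_j^\top\preceq I/C_*$. Suppose that the event
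$$\mathcal G_z=\big\{|\langle\zeta_j,z-z_j\rangle|\le\tfrac\sigma2|z-z_j|\text{ for all }j\big\}$$
has probability at least $1-1/(C_*\Lambda^2)$ for every $z$, and always holds for $z\in\{z_1,\dots,z_n\}$. Then there is a random $\varphi\in\Phi_{1/2,\,C_*\Lambda^2}$ such that $\E\nabla\varphi=\id$, $\nabla\varphi(z_j)=z_j+\zeta_j$ for all $j$, and $\nabla\varphi(z)=z$ for $|z|\ge C_*\Lambda$.
\end{lemma}

\begin{proof}
Put $p_j(z)=\langle\zeta_j,z-z_j\rangle+\sigma(1-|z-z_j|^2)$. The function $p_j+\sigma|\cdot|^2$ is affine, with a slope $a_j$ of norm at most $2\Lambda$. Let $h$ be the maximum of these affine functions. With $\eta=\sigma/(8\Lambda^2)$, let
$$h_\eta(z)=\min_u\Big\{h(u)+\frac{|u-z|^2}{2\eta}\Big\},\qquad P=h_\eta-\sigma|\cdot|^2 .$$
The Moreau envelope $h_\eta$ is convex and $2\Lambda$-Lipschitz, has $\eta^{-1}$-Lipschitz gradient, and is at most $h$. Choose a smooth convex $\Theta$ that vanishes on $(-\infty,0]$, with $\Theta'=1$ on $[3\sigma/4,\infty)$ and $\Theta''\le2/\sigma$. Define
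$$\psi=\Theta\circ P,\qquad\varphi=\tfrac12|\cdot|^2+\psi-\E\psi .$$
If $P(z)\ge0$, then some $p_j(z)\ge0$. This forces $|z|\le2\Lambda/\sigma$, and hence $|\nabla P(z)|\le6\Lambda$. So $\psi$ is supported in that ball, has Lipschitz gradient, and satisfies almost everywhere
\begin{equation}\label{crude}
-2\sigma I\preceq\nabla^2\psi\preceq(80\Lambda^2/\sigma)I .
\end{equation}

Fix $z$ and suppose that $\mathcal G_z$ holds. Then $p_l(z)\le-2\sigma$ whenever $|z-z_l|\ge2$. At most one index $j$, which is not random, has $|z-z_j|<2$. If there is none, or if $p_j(z)<0$, then $\psi$ vanishes near $z$. Otherwise $p_j(z)\ge p_l(z)+2\sigma$ for all $l\ne j$. As $\eta|a_j||a_j-a_l|\le\sigma$, the $j$th affine function is still the largest at $z'-\eta a_j$ for $z'$ near $z$. That point is therefore the minimiser defining $h_\eta(z')$, and near $z$
$$P=p_j-\eta|a_j|^2/2,\qquad\text{where }\eta|a_j|^2/2\le\sigma/4 .$$
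At $z=z_j$ this gives $P(z_j)\ge3\sigma/4$. Hence $\nabla\psi(z_j)=\zeta_j$ and $\nabla\varphi(z_j)=z_j+\zeta_j$. For general $z$, since $\nabla p_j(z)=\zeta_j-2\sigma(z-z_j)$, it gives
$$\nabla^2\psi(z)\preceq\frac2\sigma\nabla p_j\nabla p_j^\top\preceq\frac4\sigma\zeta_j\zeta_j^\top+\frac14I .$$
Use this on $\mathcal G_z$ and \eqref{crude} off it. For $C_*$ large and almost every $z$,
$$\E\nabla^2\psi(z)\preceq\Big(\frac14+\frac{84}{\sigma C_*}\Big)I\preceq\frac13I .$$
Together with \eqref{crude}, this shows that $\varphi\in\Phi_{1/2,\,C_*\Lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sq}]
Let $n=2^l$. Define $\Lambda$ and $\theta$ by $2C_*\Lambda^2=\chi$ and $\theta=10/\Lambda$, so that $\theta$ is small. Put
$$d=l\lceil C_0\theta^{-2}\rceil,\qquad K=\lfloor c_0l/\log(1/\theta)\rfloor,$$
with $C_0$ large and then $c_0$ small, both absolute. Products of vectors are coordinatewise, and limits are taken as $n\to\infty$ with $\chi$ fixed.

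\emph{A code.} There is a subgroup $\mathcal C\subset\{\pm1\}^d$ of order $n$ with two properties. Every element other than $\one$ has at least $d/4$ negative coordinates. No product of between $1$ and $K$ distinct coordinates is constant on $\mathcal C$. Indeed, a uniformly random $l\times d$ generator matrix over $\mathbb F_2$ fails with probability at most $2^l\exp(-d/8)+2^{-l}(3d/K)^K<1$.

\emph{The models.} Let $e\in\{\pm1\}^d$ have independent coordinates of mean $\theta$. Put $v(e)=5e/(\theta\sqrt d)$ and $\bar v=\E v(e)=5\cdot\one/\sqrt d$. By Hoeffding's inequality and the choice of $C_0$,
\begin{equation}\label{hoeff}
\PP\big(|\langle v(e)-\bar v,u\rangle|>\tfrac\sigma4|u|\big)\le n^{-2}\qquad\text{for all }u\in\R^d .
\end{equation}
Let $\mathcal E$ be the set of $e$ for which $|\langle v(e)-\bar v,g-\one\rangle|\le\frac\sigma4|g-\one|$ for all $g\in\mathcal C$. Then $\PP(\mathcal E)\ge1-1/n$. Let $\PP'$ be the law of $e$ given $\mathcal E$, and let $p$ be the mean of $v(e)$ under $\PP'$. We have $|p-\bar v|=O(1/n)$.

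For $x\in\mathcal E$, $g\in\mathcal C$ and $e\sim\PP'$, set
$$z_g=gxp,\qquad\zeta_g=gx(v(e)-p).$$
These satisfy the hypotheses of Lemma \ref{embed} for large $n$. The $z_g$ have norm $5+o(1)$ and mutual distances at least $5-o(1)$. The $\zeta_g$ are centred and bounded by $\Lambda$, with covariance at most $50I/(\theta^2d)=o(1)I$. By \eqref{hoeff}, $\mathcal G_z$ fails with probability at most $2/n$. Finally, for $g'\ne g$ and $e\in\mathcal E$,
$$|\langle\zeta_g,z_{g'}-z_g\rangle|=|\langle v(e)-p,(gg'-\one)p\rangle|\le\tfrac\sigma4|z_{g'}-z_g|+o(1).$$

Let $\varphi_{x,e}$ be the potential given by the lemma, so that $\nabla\varphi_{x,e}(z_g)=g\,v(xe)$. Let $\nu(w)$ be uniform on $\{g\,v(w):g\in\mathcal C\}$. Model $x$ is
$$\mu=\nu(\one),\qquad T_0=\nabla\varphi^*_{x,x},\qquad T_\epsilon=\nabla\varphi_{x,e},\quad e\sim\PP' .$$
Then $T_0(g\,v(\one))=gxp$, and the response is $\nu(xe)$. After lengths are divided by $C_*\Lambda$, all the maps are bijections of $\R^d$ that fix every point outside the unit ball. They therefore preserve $\Omega$, and Assumptions \ref{A1} and \ref{A2} hold. We continue in the original units, in which it suffices to rule out accuracy $1$.

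\emph{The queries.} We use hypercontractivity, as in \cite{FPV}. Draw $x$ from $\PP'$, and let $U$ be the uniform law on $\{\pm1\}^d$. By Cauchy--Schwarz, every set $S$ satisfies
\begin{equation}\label{prior}
\PP'(S)\le2(1+\theta^2)^{d/2}U(S)^{1/2}\le n^{C_1}U(S)^{1/2},
\end{equation}
with $C_1$ absolute. Given a query $\Psi$, put $f(w)=\Psi(\mu,\nu(w))$. This function is invariant under $\mathcal C$, so its Fourier--Walsh coefficients of degrees $1,\dots,K$ vanish. In model $x$, the mean of the query is within $2/n$ of $\mathsf N_\theta f(x)=\E f(xe)$, where $e$ has its unconditioned law. The noise operator $\mathsf N_\theta$ multiplies coefficients of degree $j$ by $\theta^j$. With $r=1+1/(4\theta^2)$, the operator $\mathsf N_{2\theta}$ is a contraction from $L^2(U)$ to $L^r(U)$ \cite[Chapter 9]{OD}. Hence
$$\norm{\mathsf N_\theta f-\E_Uf}_{L^r(U)}\le\norm{\mathsf N_{1/2}(f-\E_Uf)}_{L^2(U)}\le2^{-K}.$$
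By Markov's inequality and \eqref{prior}, $\E_Uf$ is a valid answer at tolerance $2^{-K/2}+2/n$, except on a set of $x$ of probability at most $n^{C_1}2^{-Kr/4}$. For large $\chi$ and small $c$, this tolerance is at most $n^{-c/\log\chi}$, and this probability is at most $n^{-2c\chi/\log\chi}$.

Let the oracle answer $\E_Uf$ whenever that is valid, and the exact mean otherwise. Fix the random bits of an algorithm that makes at most $n^{c\chi/\log\chi}$ queries. With probability $1-o(1)$ over $x$, its output is the map $\hat T$ produced by the answers $\E_Uf$, which does not depend on $x$. If this map has error at most $1$, then
$$\Big|\frac1n\sum_{g\in\mathcal C}g\,\hat T(g\,v(\one))-xp\Big|\le1 .$$
Every coordinate of $p$ is at least $4/\sqrt d$. So $x$ lies within Hamming distance $d/16$ of a fixed sign vector. That ball has $U$-measure at most $\exp(-d/3)$. By \eqref{prior}, its $\PP'$-measure is $o(1)$ when $\theta$ is small. The success probability, averaged over $x$ and the random bits, is thus $o(1)$.
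\end{proof}

\begin{proof}[Proof of Theorem \ref{dca}]
For a positive semidefinite $2\times2$ matrix $S$, we have $\tr\,S^{1/2}=(\tr\,S+2\sqrt{\det S})^{1/2}$. Thus, up to an additive constant,
$$h(T)=\frac1N\sum_i\big[\tr(B_iTA_iT)+2\det T\det T_0\det A_i\big]^{1/2}.$$
Let $x=(1,1)^\top$ and $x'=(0,1)^\top$, and let $p$ be the proportion of $i$ with $x_i=x$. At $\eta=0$, the summands are $|\langle Tx_i,T_0x_i\rangle|$. The inner products at $T_*$ are $973$ for $x$ and $-2$ for $x'$. So $h$ is smooth in $(T,\eta,p)$ near $(T_*,0,1/2)$, and is locally linear in $T$ when $\eta=0$. At $(\eta,p)=(0,1/2)$ and near $T_*$,
$$M_N(T)=\tfrac14|Tx-T_0x|^2+\tfrac14|Tx'+T_0x'|^2 .$$
The residuals at $T_*$ are $r=(0,-4)^\top$ and $r'=(4,4)^\top$. The matrix $rx^\top+r'x'^\top$ is antisymmetric. Hence $T_*$ is stationary among symmetric matrices, and $M_N(T_*)=12$.

At these parameters, the DCA map $(\nabla g)^{-1}\circ\nabla h$ is constant near $T_*$, with value $T_*$. For nearby parameters it is therefore a contraction of a small fixed closed ball about $T_*$ into itself. On that ball the matrices are positive definite, and $M_N$ is strictly convex and exceeds $10$. The fixed point is stationary, hence a strict local minimiser. Finally, $p\to1/2$ in probability.
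\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
The proof of Theorem \ref{contract} applies to the Gaussian version of $\mathsf S$. Identity \eqref{decomp} holds because the $h_i$ are quadratic, and joint convexity in the covariances follows from \eqref{bures}. We will apply it with the least squares estimator in the role of $T_0$. Here $\lambda=1/(768\chi^2)$.

Let $\tilde A_i=\bar A^{-1/2}A_i\bar A^{-1/2}$, and define
$$\ell=\Big\lVert\frac1N\sum_i(E_i-I)T_0A_i\bar A^{-1/2}\Big\rVert_F,\qquad
\omega=\lambda_{\max}\Big(\frac1N\sum_i\tilde A_i\otimes(E_i-I)\Big).$$
For symmetric $H$ we have $|Z'(T_0+H)|\le\ell\norm H_N$, and
\begin{equation}\label{quad}
(Z-Z')(T_0+H)=\frac1{2N}\sum_i\tr\big((E_i-I)HA_iH\big)\le\frac\omega2\norm H_N^2 .
\end{equation}
Given the covariates, independence yields $\E\ell^2\le b^3\chi^4d/N$. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} yields
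$$\PP(\omega>\lambda/4)\le\min\big\{1,\ d^2\exp(-cN/(b^4\chi^6))\big\}\le Cb^4\chi^6d/N .$$
So, with the stated probability, $\omega\le\lambda/4$ and $\vartheta:=4b^{3/2}\chi^3\ell\le\lambda/(8\chi)$. We work on this event.

The criterion is continuous and coercive, so it has a positive semidefinite minimiser $\hat T_N=T_0+H$. This is an optimal map for each $\mu_i$. Parts (i) and (ii) of Lemma \ref{basic} give $R(\hat T_N)\ge\norm H_N/\chi$. From $M_N(\hat T_N)\le M_N(T_0)$, \eqref{decomp} and \eqref{quad},
$$\frac{\norm H_N^2}{2\chi^2}\le\ell\norm H_N+\frac\lambda8\norm H_N^2 .$$
Thus $\norm H_N\le4\chi^2\ell$. It follows that $|Hu|\le\vartheta|u|/\chi$ and $|A_i^{1/2}Hu|\le\vartheta|A_i^{1/2}T_0u|$ for all $u$. Hence the spectrum of $\hat T_N$ lies in $[\alpha_0/2,2L_0]$, and
$$(1-\vartheta)^2T_0A_iT_0\preceq\hat T_NA_i\hat T_N\preceq(1+\vartheta)^2T_0A_iT_0 .$$
The optimal map from $N(0,S)$ to $\nu_i$ is $B_i^{1/2}(B_i^{1/2}SB_i^{1/2})^{-1/2}B_i^{1/2}$. It reverses the order of $S$, and is homogeneous of degree $-1/2$. The optimal map $\hat E_i$ from $\hat T_N\#\mu_i$ to $\nu_i$ therefore satisfies
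$$(1+\vartheta)^{-1}E_i\preceq\hat E_i\preceq(1-\vartheta)^{-1}E_i\preceq E_i+\tfrac\lambda4I .$$

The maps $\hat T_N$ and $\hat E_i$ thus satisfy Assumption \ref{A1} with $4\chi$, and fit the data with $\Delta=0$. Mark the corresponding quantities with hats. Since the $\tilde A_i$ average to $I$, we have $\hat\omega\le\omega+\lambda/4\le\lambda/2$. By \eqref{decomp} and \eqref{V}, every small symmetric $H'$ satisfies
$$0\le M_N(\hat T_N+H')-M_N(\hat T_N)\le\tfrac12\norm{H'}_N^2-\hat Z'(\hat T_N+H').$$
The last term is linear in $H'$, so $\hat Z'$ vanishes on $\F$. Now \eqref{quad} gives $\hat\xi(\F)=0$. Theorem \ref{contract}, with $a=\hat\xi=\Delta=0$, is the claimed contraction. It holds for every minimiser, so a single sequence of iterates converges to all of them, and the minimiser is unique.
\end{proof}

\end{document}
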